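# Approximating Hyper-Rectangles: Smaller Pseudorandom Sets, and Polynomial Size from Below

Claude

*Autonomous unpublished manuscript*

## Abstract

Auer, Long and Srinivasan constructed $\epsilon$-approximations for combinatorial rectangles in $\{0,\dots,m-1\}^n$ using $O(\log\log n+\log m\cdot\log(1/\epsilon))$ random bits. They asked for a construction of size polynomial in $\log n$, $m$ and $1/\epsilon$. We improve their theorem, and the later constructions, in two ways. First, we replace the factor $\log m$ by $\log\log m$, at an additive cost of $O(\log m)$. Second, we reach polynomial size for approximation from below: for every constant $\delta>0$ and all $n,m,\epsilon$, we give an explicit multiset of size $\mathrm{poly}(\log n,m,1/\epsilon)$ in which every rectangle of volume at least $\epsilon$ receives at least $1-\delta$ times its fair share of the points. This yields a pseudorandom generator for number-in-hand protocols with any number of parties, with optimal seed length for constant error.

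**Key words and phrases.** Rectangles, pseudorandomness, derandomization, explicit constructions, relative error, multiparty protocols, discrepancy.

## 1 Introduction

A combinatorial rectangle is a product set $S_1\times\cdots\times S_n$. A small multiset that estimates the volume of every rectangle can stand in for $n$ independent multivalued random variables, and constructing one is a basic step towards derandomizing small-space computation. Let $\mathcal R^n_{m,k}$ be the class of rectangles in $\{0,\dots,m-1\}^n$ with at most $k$ nontrivial sides, and let $L=\lceil\log(1/\epsilon)\rceil$, where $\epsilon$ is the additive error. We compare constructions of multisets $S$ by writing
$$\log|S|=O(\log\log n+\log m+L\cdot\Phi)$$
and calling $\Phi$ the *overhead*. A random multiset has constant overhead. Auer, Long and Srinivasan [3] set the goal of matching this explicitly.

**(a) Pseudorandom sets for combinatorial rectangles.** The main construction of [3] (Theorem 17 there) has overhead $\log m+\log\lceil k/L\rceil$. This is $O(\log m)$, since one may assume $k\le mL$. For large $m$, Lu [14] improved the construction of Armoni, Saks, Wigderson and Zhou [2]. Gopalan, Meka, Reingold, Trevisan and Vadhan [9] then obtained seed length $O(\log(mn/\epsilon)\log\log m+L\log L\log\log L)$. Gopalan and Yehudayoff [10] reduced this to $O((\log\log n+\log(m/\epsilon))\log\log(m/\epsilon))$, which gives overhead $\log L$ when combined with the reductions of [2, 3, 14]. See [5] for a recent account.

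To summarize these bounds, put
$$\rho=\frac{\min\{k,L\}\cdot\min\{\log m,L\}}{L}.$$
The constructions of [3] and almost $k$-wise independence, with the same reductions, give overhead $1+\rho$. Thus the best earlier overhead that we know of is $\min\{1+\rho,\ \log L\}$.

We obtain overhead $\log(2+\rho)$. Since $\rho\le L$, this is never asymptotically worse, and it is better whenever $\rho\to\infty$ and $\rho=L^{o(1)}$. For example, in the range $m\le\mathrm{polylog}(1/\epsilon)$ singled out in [3], the later generators do not improve on overhead $\log m$, while ours is $O(\log\log 4m)$. For arbitrary $m$, our overhead is also $O(\log 2k)$.

When $\rho=L^{\Omega(1)}$, as for $k=m=1/\epsilon$, our two-sided bound only matches the known one. We do not settle the problem of two-sided approximations of polynomial size.

**(b) Approximation from below.** We can remove the overhead for all $n$, $m$ and $k$ if the requirement is
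$$\Pr(\vec X\in R)\ge(1-\delta)\,\mathrm{vol}(R)-\epsilon$$
with $\delta$ constant. For general $\delta$ our overhead is $O(\log\log(4/\delta))$, however small $\epsilon$ is. It is also constant whenever $\delta\ge\epsilon^{O(1/\log m)}$.

The hitting sets of Linial, Luby, Saks and Zuckerman [13] have polynomial size, but they promise a large rectangle only one point. To our knowledge, promising it 99% of its share previously required a two-sided approximation, and hence overhead $\log L$ in general. The analogous one-sided notion for functions of few bits was introduced by Hoza and Lv [11]. Chen, Huang and Li [5] obtained relative error for the particular events that arise in min-wise hashing.

The idea is as follows. Suppose a rectangle of volume $\epsilon$ is factored into a constant number of rectangles, each of volume at least $\epsilon^{1/4}$. To approximate the factors with small *relative* error, additive error $\epsilon^{1/2}$ is enough. The costs in a recursion of this kind therefore decrease geometrically. The obstacle is that a single very short side cannot be factored. We remove such sides by shrinking the alphabet, as in [9, 10], and we alternate the two steps. Hashing coordinates and recycling seeds already appear in [2, 14]. The new point is the alternation, which lets the precision halve at every level.

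**(c) Partitions and protocols.** On a partition of the cube into rectangles, lower bounds for all cells give a two-sided bound in statistical distance. We thereby fool $n$-party number-in-hand protocols that communicate $c$ bits, to any constant error, with a seed of $O(c+\log m+\log\log n)$ bits. Using [12] or [10] instead multiplies $c$ by $\log n$ or $\log c$, respectively.

**(d) Axis-aligned rectangles.** Our constructions also handle intervals with arbitrary real endpoints. For boxes with $k$ nontrivial sides, the bound of Chari, Rohatgi and Srinivasan [4] used in [3] is $O(\log\log n+\log k+L+L\log\lceil k/L\rceil)$. We replace its last term by $L\log\log(8\lceil k/L\rceil)$.

## 2 Definitions

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. We assume $n\ge4$.

For a rectangle $R=S_1\times\cdots\times S_n$ in $\{0,\dots,m-1\}^n$ or $[0,1)^n$, let $p_i$ be the uniform measure of $S_i$. Define
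$$\mathrm{vol}(R)=\prod_i p_i,\qquad \mathrm{mass}(R)=\sum_i(1-p_i).$$
A side is *trivial* if it is the whole coordinate domain. We write $\mathcal R^n_m$ for $\mathcal R^n_{m,n}$. Let $\mathcal I^n_{m,k}$ be the class of rectangles in $[0,1)^n$ with at most $k$ nontrivial sides, each a union of at most $m$ intervals.

A multiset $S$ is given by a *generator*, a map from seeds of $\log|S|$ bits to points. It is *indexible* if coordinate $i$ of a point can be computed from $i$ and the seed in time polynomial in $\log n+\log m+\log|S|$.

**Definition 1** Let $\vec X$ be uniform on $S$. We call $S$ an *$\epsilon$-approximation* for a class of rectangles if $|\Pr(\vec X\in R)-\mathrm{vol}(R)|\le\epsilon$ for every $R$ in the class. We call it an *$(\epsilon,\delta)$-lower approximation* if $\Pr(\vec X\in R)\ge(1-\delta)\mathrm{vol}(R)-\epsilon$ for every such $R$.

Thus an $(\epsilon\delta/2,\delta/2)$-lower approximation gives probability at least $(1-\delta)\mathrm{vol}(R)$ to every $R$ of volume at least $\epsilon$.

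A random bit string is *$(D,\eta)$-independent* if every set of at most $D$ of its bits is within statistical distance $\eta$ of uniform. We use two known results.

**Lemma 2 ([15, 1])** A $(D,\eta)$-independent string of $N$ bits can be generated from $O(\log\log N+D+\log(1/\eta))$ random bits. Each bit is computable in time polynomial in $\log N$ and the seed length.

**Lemma 3 ([12])** For $\eta\le1/2$, one can generate $\sigma_1,\dots,\sigma_{16}\in\{0,1\}^s$ from $s+O(\log(1/\eta))$ random bits, in polynomial time, so that for all $A_1,\dots,A_{16}\subseteq\{0,1\}^s$,
$$\Big|\Pr(\forall j:\ \sigma_j\in A_j)-\prod_j\frac{|A_j|}{2^s}\Big|\le\eta .$$

We also use the fact that, for uniform $a,b$ in a finite field, the values $ay+b$ are uniform and pairwise independent as $y$ varies. The following notion is in the spirit of [2].

**Definition 4** A *reduction* from a class $\mathcal A$ to a class $\mathcal B$, with *cost* $s$ and *error* $\eta$, is a family of maps $F_z$, $z\in\{0,1\}^s$, from the cube of $\mathcal B$ to the cube of $\mathcal A$. For every $R\in\mathcal A$ we require that $F_z^{-1}(R)\in\mathcal B$ for all $z$, and that
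$$|\mathbf E_z\,\mathrm{vol}(F_z^{-1}(R))-\mathrm{vol}(R)|\le\eta .$$

Applying a random $F_z$ turns an $\epsilon$-approximation for $\mathcal B$ into an $(\epsilon+\eta)$-approximation for $\mathcal A$, using $s$ more random bits. Likewise it turns an $(\epsilon,\delta)$-lower approximation into an $(\epsilon+\eta,\delta)$-lower approximation. Costs and errors add under composition.

In all our reductions, each coordinate of $F_z(\vec y)$ is an efficiently computable function of $z$ and a single coordinate of $\vec y$. Hence the preimage of a rectangle is a rectangle with no more nontrivial sides, and indexibility is preserved. Only the cost and the error will need checking.

**Lemma 5** Suppose $|\Pr(\vec X\in R)-\mathrm{vol}(R)|\le\eta$ for all $R\in\mathcal R^n_{m,k}$ of mass at most $L+1$. Then the same holds for all $R\in\mathcal R^n_{m,k}$, with $\eta+2^{-L}$ in place of $\eta$.

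**Proof:** If $R$ has larger mass, make its sides trivial one at a time until the mass lies in $(L,L+1]$. The resulting $R'\supseteq R$ has volume at most $e^{-L}$. So both $\mathrm{vol}(R)$ and $\Pr(\vec X\in R)$ lie in $[0,e^{-L}+\eta]$. □

The lemma applies to reductions by taking $\vec X=F_z(\vec y)$ with $z$ and $\vec y$ uniform.

## 3 Pseudorandom sets for combinatorial rectangles

Our main theorem is the following.

**Theorem 6** Let $m\ge2$, $1\le k\le n$ and $0<\epsilon\le\delta\le1/2$. Put $L=\lceil\log(1/\epsilon)\rceil$, $\ell=\lceil\log(1/\delta)\rceil$ and
$$\Phi(t)=\log\Big(2+\frac{\min\{k,t\}\cdot\min\{\log m,L\}}{L}\Big).$$

(i) There is an indexible $\epsilon$-approximation $S$ for $\mathcal R^n_{m,k}$ with
$$\log|S|=O(\log\log n+\log m+L\,\Phi(L)).$$

(ii) There is an indexible $(\epsilon,\delta)$-lower approximation $S$ for $\mathcal R^n_{m,k}$ with
$$\log|S|=O(\log\log n+\log m+L\,\Phi(\ell)).$$

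All implied constants are absolute. Since $\Phi(\ell)\le\log(2+\ell)$, part (ii) gives $|S|=\mathrm{poly}(\log n,m,1/\epsilon)$ for constant $\delta$. Such a set meets every rectangle of volume above $2\epsilon$. For $k=n$, its seed length therefore matches the lower bound for hitting sets in [13], outside degenerate ranges such as $\epsilon<m^{-n}$.

We deduce Theorem 6 from a version for unions of intervals.

**Theorem 7** For $m\ge1$, both parts of Theorem 6 hold for $\mathcal I^n_{m,k}$, with $\log m$ replaced throughout by $\lambda=\log(2m\lceil k/L\rceil)$.

In the lemmas below, $L$ denotes an arbitrary positive integer.

### 3.1 Reducing the number of digits and the dimension

Rounding the endpoints would leave about $L$ digits in each coordinate, which is too many when $\lambda$ is small. Instead we fix the less significant digits pseudorandomly. Reading digits only as they are needed is an idea from [6].

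**Lemma 8** Let $v=\lceil\lambda\rceil+3$. There is a reduction from $\mathcal I^n_{m,k}$ to $\mathcal R^n_{2^v,k}$ with cost $O(\log\log n+L)$ and error $2\cdot2^{-L}$.

**Proof:** Let $(z_1,\dots,z_n)$ be a $(4L,2^{-5L})$-independent string, divided into blocks of $4L$ bits. Map $y_i\in\{0,1\}^v$ to the binary fraction $x_i=0.y_iz_i$. Fix $R$ and let $\vec y$ be uniform. We compare with the ideal experiment in which the $z_i$ are independent infinite uniform strings, so that $\vec x$ is uniform.

Call a half-open dyadic interval *undecided* for $i$ if it meets both $S_i$ and its complement. Such an interval contains an endpoint of one of the intervals forming $S_i$, so there are at most $2m$ of each length.

Given $\vec y$, test whether $\vec x\in R$ as follows. For each nontrivial side $i$, read digits of $z_i$ until the dyadic interval known to contain $x_i$ is no longer undecided. Let $N_i$ be the number of digits read. In the ideal experiment the $N_i$ are independent, and $\Pr(N_i>j)\le2m2^{-v-j}$. Hence
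$$\mathbf E\,2^{N_i/2}\le1+\sum_{j\ge0}2^{(j+1)/2}\cdot2m2^{-v-j}\le1+10m2^{-v}.$$
Since $2^v\ge16mk/L$, the total $N=\sum_iN_i$ satisfies $\mathbf E\,2^{N/2}\le e^{5L/8}\le2^L$. By Markov's inequality, $\Pr(N>4L)\le2^{-L}$.

Abort the test if it asks for more than $4L$ digits. For fixed $\vec y$, it is now a decision tree of depth at most $4L$. The probability of each leaf differs by at most $2^{-5L}$ between the two experiments, so that of any set of leaves differs by at most $2^{-L}$. In both experiments, $\Pr(\vec x\in R)$ lies between the probability of accepting and the probability of accepting or aborting. The error bound follows. □

**Lemma 9** Let $k\le L2^v$. There is a reduction from $\mathcal R^n_{2^v,k}$ to $\mathcal R^{n'}_{2^w,k}$ with cost $O(\log\log n+v+L)$ and error $O(2^{-L})$. Here $n'=2^{O(L)}$, and $w=O(\min\{v,L\})$ is a power of 4.

This combines known techniques [13, 2, 3, 14]. A proof is given in Appendix A.

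### 3.2 Halving the number of digits

The next reduction is the alphabet-squaring step of [9, 10]; see also [8]. We need it for every alphabet size down to a constant, where the total variance in the proof can be of order $L$. The analysis uses a decomposition of the kind introduced by Forbes and Kelley [7].

**Lemma 10** For even $w\ge2$, there is a reduction from $\mathcal R^n_{2^w,k}$ to $\mathcal R^n_{2^{w/2},k}$ with cost $O(\log\log n+L+w)$ and error $2^{-L}$.

**Proof:** We obtain error $2^{-L}$ for rectangles of mass at most $L+1$. This suffices, by Lemma 5, after increasing $L$ by one.

Let $d=\lceil32(L+w)/w\rceil$ and $\eta=2^{-5wd}$. Read a $(4wd,\eta)$-independent string as $n$ pairs $(a_i,b_i)\in GF(2^w)^2$. Since $wd=O(L+w)$, the cost is as claimed. Put $x_i=a_iy_i+b_i$, where $y_i$ ranges over a fixed set of $2^{w/2}$ field elements.

Let $R$ have mass at most $L+1$, and number its nontrivial sides $1,\dots,t$. Then $t\le(L+1)2^w\le2^{L+w}$. Let $P_i\in[0,1]$ be the measure of side $i$ of the preimage of $R$. Put $\xi_i=P_i-p_i$ and $\xi_A=\prod_{i\in A}\xi_i$.

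Expand $\prod_i(p_i+\xi_i)$, and group the sets $A$ with $|A|\ge d$ by their $d$th smallest element. This gives
$$\prod_{i=1}^tP_i=Q+\sum_{i=1}^tH_i\prod_{j>i}P_j,\tag{1}$$
where
$$Q=\sum_{A\subseteq[t],\,|A|<d}\xi_A\prod_{j\in[t]\setminus A}p_j,\qquad H_i=\sum_{A\subseteq[i],\,|A|=d,\,i\in A}\xi_A\prod_{j\in[i]\setminus A}p_j .$$

Suppose first that the pairs $(a_i,b_i)$ are independent and uniform. Then the $\xi_i$ are independent, with mean zero and variance $p_i(1-p_i)2^{-w/2}$. Their total variance $V$ is at most $(L+1)2^{-w/2}$. So $\mathbf E\,Q=\mathrm{vol}(R)$, and by orthogonality of the $\xi_A$,
$$\mathbf E\,H_i^2\le\frac{V^d}{d!}\le\Big(\frac{eV}{d}\Big)^d\le\Big(\frac{e}{32}\,w2^{-w/2}\Big)^d\le2^{-wd/4}.$$
The last step uses $w2^{-w/4}\le3$.

Now return to the actual distribution. Since $t/d\le w2^w/32$, the number of subsets of $[t]$ of size at most $d$ is at most
$$(e\max\{1,t/d\})^d\le2^{2wd}.$$
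Thus $Q$ and each $H_i^2$ are sums of at most $2^{4wd}$ terms. Each term lies in $[-1,1]$ and depends on at most $4wd$ bits. The expectations of $Q$ and $H_i^2$ therefore change by at most $2\eta2^{4wd}\le2^{-wd/4}$.

By (1), the Cauchy–Schwarz inequality and $wd\ge32(L+w)$,
$$\Big|\mathbf E\prod_iP_i-\mathrm{vol}(R)\Big|\le2^{-wd/4}+t\sqrt{2\cdot2^{-wd/4}}\le2^{-8(L+w)}+\sqrt2\cdot2^{-3(L+w)}\le2^{-L}.$$
□

There are two situations in which no further reduction is needed.

**Lemma 11** There are indexible $2^{-L}$-approximations with seed length $O(\log\log n+L)$ for (a) $\mathcal R^n_{2^w,k}$ when $kw\le L$, and (b) $\mathcal R^n_2$.

**Proof:** For (a), use an $(L,2^{-L})$-independent string of $nw$ bits. For (b), a rectangle of mass at most $L+2$ has at most $2L+4$ nontrivial sides. Use a $(2L+4,2^{-L-1})$-independent string, and apply Lemma 5 with $L+1$ in place of $L$. □

### 3.3 Halving the precision

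Using Lemma 10 alone, we pay $O(L)$ bits for each halving of $w$. The next lemma allows $L$ to shrink together with $w$.

**Lemma 12** Let $u=L/(8w)$ be a positive integer. Suppose $G$ generates an indexible $(2^{1-L/2},\delta')$-lower approximation for $\mathcal R^n_{2^w}$ with seed length $s$. Then there is an indexible $(2^{-L},\delta)$-lower approximation for $\mathcal R^n_{2^w}$ with seed length $s+O(\log\log n+L)$, where
$$\delta=16\delta'+32\cdot2^{-u}+32\cdot2^{-L/4}.$$

**Proof:** Read a $(4u,16^{-u})$-independent string of $4n$ bits as a coloring $h:[n]\to[16]$. Any $u$ distinct indices all receive a specified color with probability at most $2\cdot16^{-u}$. Independently of $h$, generate $\sigma_1,\dots,\sigma_{16}$ by Lemma 3 with $\eta=2^{-L}$. Output the point $\vec X$ with
$$X_i=G(\sigma_{h(i)})_i .$$
The seed length is as claimed, and computing one coordinate takes one call to $G$.

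Fix $R$. We may assume $\mathrm{vol}(R)\ge2^{-L}$ and $\delta<1$, since otherwise there is nothing to prove. Give index $i$ the weight $\alpha_i=\log(1/p_i)$, so that $\sum_i\alpha_i\le L$. Each side is a nonempty subset of an alphabet of size $2^w$, so $0\le\alpha_i\le w$.

Let $W_j$ be the total weight of color $j$. Call $h$ *balanced* if $W_j\le L/4$ for every $j$. We bound the probability that this fails by a symmetric-sum argument, as in [16]. Let $T_j$ be the sum of $\alpha_{i_1}\cdots\alpha_{i_u}$ over all ordered $u$-tuples of distinct indices of color $j$. Then
$$\mathbf E\,T_j\le2(L/16)^u .$$
If $W_j>L/4$, then summing over one index at a time gives
$$T_j\ge(W_j-(u-1)w)^u\ge(L/8)^u .$$
By Markov's inequality and a union bound over the colors, $h$ is balanced with probability at least $1-32\cdot2^{-u}$.

Fix a balanced $h$. Let $R_j$ have side $S_i$ when $h(i)=j$, and trivial sides elsewhere. Then $\mathrm{vol}(R_j)\ge2^{-L/4}$ and $\prod_j\mathrm{vol}(R_j)=\mathrm{vol}(R)$. Put $A_j=\{\sigma:G(\sigma)\in R_j\}$ and $\theta=\delta'+2^{1-L/4}$. Our assumption $\delta<1$ gives $16\theta<1$. By the hypothesis on $G$,
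$$\frac{|A_j|}{2^s}\ge(1-\delta')\mathrm{vol}(R_j)-2^{1-L/2}\ge(1-\theta)\mathrm{vol}(R_j).$$
The point $\vec X$ lies in $R$ exactly when $\sigma_j\in A_j$ for every $j$. Lemma 3 therefore gives
$$\Pr(\vec X\in R\mid h)\ge(1-16\theta)\mathrm{vol}(R)-2^{-L}.$$
Unbalanced colorings contribute a nonnegative probability, so
$$\Pr(\vec X\in R)\ge(1-32\cdot2^{-u})(1-16\theta)\mathrm{vol}(R)-2^{-L}\ge(1-\delta)\mathrm{vol}(R)-2^{-L}.$$
□

We now alternate the two lemmas, dividing $w$ by four whenever $L$ is divided by two. The ratio $u$ then doubles at each level, which more than pays for the factor 16 in Lemma 12.

**Lemma 13** Let $w$ be a power of 4, and let $L\ge64w$ be a power of 2. There is an indexible $(2^{-L},\,64\cdot2^{-L/(8w)})$-lower approximation for $\mathcal R^n_{2^w}$ with seed length
$$O(L+(1+\log w)\log\log n).$$

**Proof:** We use induction on $w$. The case $w=1$ is Lemma 11(b).

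Let $w\ge4$ and $u=L/(8w)\ge8$. The induction hypothesis for $(w/4,L/2)$ gives a $(2^{-L/2},64\cdot2^{-2u})$-lower approximation for $\mathcal R^n_{2^{w/4}}$. Two applications of Lemma 10, each with error $2^{-L}$, turn it into a $(2^{1-L/2},64\cdot2^{-2u})$-lower approximation for $\mathcal R^n_{2^w}$.

Now apply Lemma 12. Since $L/4\ge2u$, the result is a $(2^{-L},\delta)$-lower approximation with
$$\delta\le32\cdot2^{-u}+1056\cdot2^{-2u}\le64\cdot2^{-u}.$$

The seed length satisfies
$$s(w,L)\le s(w/4,L/2)+C(L+\log\log n)$$
for an absolute constant $C$. The terms in $L$ form a geometric series, which gives the stated bound. Computing one coordinate takes one recursive call per level, so the set is indexible. □

### 3.4 The main construction

In both proofs we obtain additive error $O(2^{-L})$. Increasing $L$ by a constant then gives error $\epsilon$, and changes the bounds only by constant factors.

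**Proof of Theorem 7:** Apply Lemma 8 and then Lemma 9, whose hypothesis $k\le L2^v$ holds by the choice of $v$. At cost $O(\log\log n+\lambda+L)$, this reduces the problem to $\mathcal R^{n'}_{2^{w_0},k}$. Here $\log\log n'=O(\log 2L)$, and $w_0=O(\min\{\lambda,L\})$ is a power of 4.

Let $\kappa=\min\{k,L\}$ for part (i), and $\kappa=\min\{k,\ell\}$ for part (ii). In both cases $\kappa\le L$. Apply Lemma 10 twice at a time until the number $w$ of digits is at most $L/\kappa$. Then $w$ is still a power of 4, and the number of applications is
$$r=O(\log(2+\kappa w_0/L))=O(\log 2L).$$
Give each application error $2^{-2L}$. The total error is $O(2^{-L})$. The total cost is $O(rL)$, which is the last term of the claimed bound.

It remains to handle $\mathcal R^{n'}_{2^w,k}$ with $O(L)$ random bits.

- If $\kappa=k$, then $kw\le L$, and Lemma 11(a) applies.
- If $\kappa=L$, then $w=1$, and Lemma 11(b) applies.
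- Otherwise we are in part (ii), with $\kappa=\ell$ and $w\le L/\ell$. Apply Lemma 13 with $L'$, the least power of 2 that is at least $64L$. Since $L'/(8w)\ge8\ell$, the relative loss is at most $2^{6-8\ell}\le\delta$. The seed length is $O(L+\log^2 2L)=O(L)$. □

**Proof of Theorem 6:** Let $k_0=\min\{k,m(L+1)\}$. Apply Theorem 7 to $\mathcal I^n_{m,k_0}$, for which $\lambda=O(\log m)$, and map each coordinate $x$ to $\lfloor mx\rfloor$. The preimage of a member of $\mathcal R^n_{m,k_0}$ lies in $\mathcal I^n_{m,k_0}$ and has the same volume.

Every member of $\mathcal R^n_{m,k}$ of mass at most $L+1$ lies in $\mathcal R^n_{m,k_0}$. Part (i) now follows from Lemma 5. For part (ii), the remaining rectangles have volume below $2^{-L}$, so the required inequality is immediate. □

## 4 Partitions and axis-aligned rectangles

The next argument is the one by which Hoza and Lv [11] pass from one-sided bounds to decision trees.

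**Corollary 14** For $M\ge1$ and $0<\delta\le1/2$, there is an indexible multiset $S$ in $\{0,\dots,m-1\}^n$ with
$$\log|S|=O\big(\log\log n+\log m+\log(M/\delta)\log\log(4/\delta)\big)$$
and the following property. For every partition of the cube into at most $M$ rectangles, the cell containing a random point of $S$ is within statistical distance $\delta$ of the cell containing a uniform point.

**Proof:** Take a $(\delta/(2M),\delta/2)$-lower approximation for $\mathcal R^n_m$ from Theorem 6(ii). Summing over the cells $R$, the statistical distance is
$$\sum_R\max\{0,\ \mathrm{vol}(R)-\Pr(\vec X\in R)\}\le\sum_R\Big(\frac\delta2\mathrm{vol}(R)+\frac{\delta}{2M}\Big)\le\delta .$$
□

Suppose party $i$ holds $x_i\in\{0,\dots,m-1\}$, and the $n$ parties broadcast at most $c$ bits in any number of rounds. The transcripts of a deterministic protocol partition the cube into at most $2^c$ rectangles. Hence $O(c+\log m+\log\log n)$ random bits reproduce the distribution of the whole transcript to within any constant distance. The same holds for randomized protocols, by averaging over their coins.

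**Corollary 15** Let $0<\epsilon,\delta\le1/2$ and $L=\lceil\log(1/\epsilon)\rceil$.

(i) The boxes in $[0,1)^n$ with at most $k$ nontrivial sides have an indexible $\epsilon$-approximation with
$$\log|S|=O\big(\log\log n+\log k+L\log\log(8\lceil k/L\rceil)\big).$$

(ii) There is an indexible multiset in $[0,1)^n$ with
$$\log|S|=O\big(\log\log n+\log(M/\delta)\log\log(4/\delta)\big)$$
that estimates, to within $\delta$, the acceptance probability of every decision tree with at most $M$ leaves and tests of the form $x_i\le b$.

**Proof:** Part (i) follows from Theorem 7(i) with $m=1$. For (ii), the leaves partition the cube into at most $M$ boxes, each with at most $\min\{M,n\}$ nontrivial sides. Apply Theorem 7(ii) with $m=1$ and $k=\min\{M,n\}$, and argue as in Corollary 14. □

Both parts extend to any product distribution on $\mathbf R^n$ by applying its quantile functions coordinatewise, because the preimage of an interval under a monotone map is an interval.

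## References

[1] N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures and Algorithms*, 3(3):289–303, 1992.

[2] R. Armoni, M. Saks, A. Wigderson, and S. Zhou. Discrepancy sets and pseudorandom generators for combinatorial rectangles. In *Proc. FOCS*, pages 412–421, 1996.

[3] P. Auer, P. M. Long, and A. Srinivasan. Approximating hyper-rectangles: learning and pseudo-random sets. *Electronic Colloquium on Computational Complexity*, Report 72, 2000.

[4] S. Chari, P. Rohatgi, and A. Srinivasan. Improved algorithms via approximations of probability distributions. In *Proc. STOC*, pages 584–592, 1994.

[5] X. Chen, S. Huang, and X. Li. Explicit min-wise hash families with optimal size. arXiv:2510.10431, 2025.

[6] G. Even, O. Goldreich, M. Luby, N. Nisan, and B. Veličković. Approximations of general independent distributions. In *Proc. STOC*, pages 10–16, 1992.

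[7] M. A. Forbes and Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. In *Proc. FOCS*, 2018.

[8] P. Gopalan, D. Kane, and R. Meka. Pseudorandomness via the discrete Fourier transform. In *Proc. FOCS*, 2015.

[9] P. Gopalan, R. Meka, O. Reingold, L. Trevisan, and S. Vadhan. Better pseudorandom generators from milder pseudorandom restrictions. In *Proc. FOCS*, 2012.

[10] P. Gopalan and A. Yehudayoff. Inequalities and tail bounds for elementary symmetric polynomials with applications. arXiv:1402.3543. Journal version in *Theory of Computing*, 2020.

[11] W. M. Hoza and Z. Lv. Fooling near-maximal decision trees. In *Proc. APPROX/RANDOM*, LIPIcs 353, article 35, 2025.

[12] R. Impagliazzo, N. Nisan, and A. Wigderson. Pseudorandomness for network algorithms. In *Proc. STOC*, pages 356–364, 1994.

[13] N. Linial, M. Luby, M. Saks, and D. Zuckerman. Efficient construction of a small hitting set for combinatorial rectangles in high dimension. *Combinatorica*, 17(2):215–234, 1997.

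[14] C.-J. Lu. Improved pseudorandom generators for combinatorial rectangles. *Combinatorica*, 22(3), 2002.

[15] J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.*, 22(4):838–856, 1993.

[16] J. P. Schmidt, A. Siegel, and A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.*, 8(2):223–250, 1995.

## A Proof of Lemma 9

For $B$ a power of 2, a $(2\log B,1/B)$-independent string describes a function $h:[n]\to[B]$ with $\Pr(h(i)=h(j))\le2/B$ for all $i\ne j$. It costs $O(\log\log n+\log B)$ random bits. We use such a function in each of the first two steps.

*Step 1.* Let $B_1$ be the least power of 2 that is at least $4k^22^L$. Hash $[n]$ to $[B_1]$ and put $x_i=y_{h(i)}$, as in Theorem 11 of [3]. Except with probability $2^{-L}$, the function $h$ is injective on the nontrivial sides of $R$, and then the preimage has the same volume as $R$. Since $\log B_1=O(v+L)$, the cost is $O(\log\log n+v+L)$. If $v\le L$, then $B_1=2^{O(L)}$ and we go directly to Step 4.

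*Step 2.* Now $v>L$. Let $B_2$ be the least power of 2 that is at least $(L+1)^22^L$, and let $h$ be a new hash function from $[B_1]$ to $[B_2]$. This costs $O(v)$ bits. Let $f=\max\{v,\log B_1\}=O(v)$, and regard $[B_1]$ as a subset of $GF(2^f)$. The new coordinates are pairs $y_j=(a_j,b_j)\in GF(2^f)^2$, and $x_i$ consists of the first $v$ bits of $a_{h(i)}\,i+b_{h(i)}$.

Let $R$ have mass at most $L+1$, and write $q_i=1-p_i$. For uniform $\vec y$, the $x_i$ in a bucket $J=h^{-1}(j)$ are uniform and pairwise independent. By the Bonferroni inequalities, both the measure of the new side $j$ and the product $\prod_{i\in J}p_i$ lie between
$$1-\sum_{i\in J}q_i\qquad\text{and}\qquad1-\sum_{i\in J}q_i+\sum_{\{i,i'\}\subseteq J,\ i\neq i'}q_iq_{i'} .$$
Two products of numbers in $[0,1]$ differ by at most the sum of the absolute differences of their factors. So the expected absolute change in volume is at most
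$$\frac2{B_2}\sum_{i<i'}q_iq_{i'}\le\frac{(L+1)^2}{B_2}\le2^{-L}.$$
By Lemma 5, this step has error at most $2\cdot2^{-L}$.

*Step 3.* Let $g=2(L+\log B_2)=O(L)$. If $2f\le g$, do nothing. Otherwise choose one uniform pair $a,b\in GF(2^{2f})$, at cost $O(v)$, and put $x_j=ay_j+b$, where $y_j$ ranges over a fixed set of $2^g$ field elements. By pairwise independence, the expected absolute change in the measure of each side is at most $2^{-g/2}$. The error is therefore at most $B_22^{-g/2}=2^{-L}$.

*Step 4.* There are now $2^{O(L)}$ coordinates, each with $O(\min\{v,L\})$ digits. Pad the number of digits to a power of 4, and let the reduction ignore the added digits. □
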